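# The Degraded Poisson Wiretap Channel with Strong Dark Currents: A 6 dB Threshold for the Optimality of Wyner's Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyner's codes have the best error exponent on the Poisson channel at every rate. Laourine and Wagner showed that, once partitioned into subcodes, they also reach the secrecy capacity of the degraded Poisson wiretap channel. We ask whether they keep the best exponent under a weak secrecy constraint when there is dark current. If the eavesdropper satisfies two explicit inequalities, we prove that they do, at every positive rate below the secrecy capacity. On some other degraded channels they do not: a code that occasionally holds the intensity constant has a strictly larger exponent at small rates. The two results meet when the gains are fixed and both dark currents grow in proportion. If the eavesdropper's signal-to-noise ratio is less than one quarter of the legitimate receiver's, Wyner's codes are eventually optimal at all these rates. If it is more than one quarter, they are eventually suboptimal at small rates.

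## I. Introduction

The secrecy capacity of a wiretap channel [1], [2] gives the rates at which a message can be delivered to one receiver and hidden from another. It does not say how fast the probability of error can decay. For most channels the best exponent is unknown at low rates, even without an eavesdropper. The Poisson channel, which models direct detection of light, is an exception. Kabanov [3] and Davis [4] found its capacity, and Wyner [5] built codes whose exponent is optimal at every rate.

Laourine and Wagner [6] determined the secrecy capacity of the degraded Poisson wiretap channel. Their encoder divides a Wyner code into subcodes, one per message, and sends a random word of the appropriate subcode. The exponent it guarantees, which we call $E_W(R)$, is Wyner's exponent evaluated at the message rate $R$ plus the eavesdropper's information rate.

Han, Endo and Sasaki [7], building on Hayashi [8], derived this exponent by random coding, with and without an auxiliary channel. They noted that converses were lacking. Merhav [9] showed that decoding only the subcode index does not raise the random coding exponent. Bastani Parizi, Telatar and Merhav [10] found the exact leakage exponents of the standard ensembles. These results concern particular ensembles. Outer bounds of sphere-packing type for discrete wiretap channels were studied in [11] and are not used here. Orderings of Poisson channels, and the capacity theorems that follow from them, appear in [12], [13].

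This paper compares $E_W$ with the best exponent over all codes, for channels with dark current. Theorem 1 shows that $E_W$ cannot be improved at any rate if the eavesdropper is weak enough. Theorem 2 gives degraded channels on which it can be improved at small rates. Theorem 3 shows that, for strong dark currents, the boundary between the two cases lies at a signal-to-noise advantage of a factor of four, or about 6 dB. The improvement in Theorem 3 occurs above the critical rate, where the sphere-packing bound would exclude it if secrecy were not required.

We first describe the converse informally. The classical method [14], [15] replaces the main channel by a worse test channel on which the code must fail. Here one would prove failure by applying the converse of [6] to the test channel and the eavesdropper. With dark current, however, these two channels need not be comparable when $R$ is small. We then draw two codewords from the eavesdropper's posterior and study their overlap $\Omega$, a device familiar in Bayesian inference [16]. We show that a code with overlap $\Omega$ saves at most $\kappa\Omega$ nats of randomization and loses $c\Omega$ in distance at the legitimate receiver. The constants $\kappa$ and $c$ are explicit, and there is no net gain when $\kappa\le c$.

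For the improvement, each block of the codeword is held fully on, or fully off, with a small probability. This changes both the eavesdropper's information and Gallager's function. The linear parts of the two changes cancel at the optimal duty cycle. The remainders grow at different exponential rates with the block length, and the favorable one can dominate.

Section II states the results. Section III constructs the codes, and Section IV proves the converse. Section V gives the examples and the threshold, and Section VI discusses what remains open.

## II. Problem and Result Statement

The input is a waveform $X=\{X_t,\ 0\le t\le T\}$ with $0\le X_t\le1$. By a *channel* we mean a nonnegative increasing affine function $u$ on $[0,1]$. Given $X$, its output is a Poisson process of intensity $u(X_t)$. We write $u_0=u(0)$ and $u_1=u(1)$. The legitimate receiver and the eavesdropper observe the outputs $Y$ and $Z$ of
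$$y(x)=A_yx+\lambda_y,\qquad z(x)=A_zx+\lambda_z .$$
Throughout the paper $\lambda_z>0$, and the degradedness conditions of [6] hold:
$$A_y\ge A_z,\qquad \lambda_y/A_y\le\lambda_z/A_z,\qquad\text{with at least one inequality strict.}\tag{1}$$

Let $\phi(a)=a\ln a$ and $d(a,b)=a\ln(a/b)-a+b$. Define
$$I_u(\alpha)=\alpha\phi(u_1)+(1-\alpha)\phi(u_0)-\phi(u(\alpha))=\alpha\,d(u_1,u(\alpha))+(1-\alpha)\,d(u_0,u(\alpha)).$$
The secrecy capacity is $C_s=\max_\alpha[I_y(\alpha)-I_z(\alpha)]>0$ [6].

An $(M,T)$ code consists of a stochastic map from a uniform message $U\in\{1,\dots,M\}$ to $X$, and a decoder acting on $Y$. Its average error probability is $P_e$.

**Definition.** An exponent $E$ is *achievable* at rate $R>0$ if there are $(M,T)$ codes such that, as $T\to\infty$,
$$\liminf\frac{\ln M}{T}\ge R,\qquad \frac{I(U;Z)}{T}\to0,\qquad \liminf\frac{-\ln P_e}{T}\ge E .$$
The supremum of the achievable exponents is the *reliability function* $E(R)$.

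For $\rho\in[0,1]$ we always write $\theta=1+\rho$ and $s=1/\theta$. Put
$$q=\big(\alpha y_1^s+(1-\alpha)y_0^s\big)^\theta,\qquad E_0(\rho,\alpha)=y(\alpha)-q,\qquad F(\rho,\alpha)=E_0(\rho,\alpha)-\rho I_z(\alpha).$$
The exponent of the partitioned Wyner codes is
$$E_W(R)=\max_{0\le\rho,\alpha\le1}\,[F(\rho,\alpha)-\rho R].$$
Finally, let $c=(\sqrt{y_1}-\sqrt{y_0})^2$, so that $E_0(1,\alpha)=c\,\alpha(1-\alpha)$.

**Theorem 1.** *Suppose that $\lambda_y>0$ and*
$$\frac{A_z^2}{\lambda_z}\le c,\qquad \frac{A_z^2}{A_z+\lambda_z}\le c\sqrt{\frac{\lambda_y}{A_y+\lambda_y}} .\tag{2}$$
*Then $E(R)=E_W(R)$ for all $0<R<C_s$.*

**Theorem 2.** *In each of the following cases, $E(R)>E_W(R)$ for all sufficiently small $R>0$.*

*(a) $A_y=A_z=1$, $\lambda_y=0$ and $\lambda_z=2/5$.*

*(b) $A_y$ and $\lambda_y>0$ are fixed, and $z=py$ with $p<1$ sufficiently close to $1$.*

**Theorem 3.** *Fix the gains and let $\lambda_y=nb_y$ and $\lambda_z=nb_z$, where $b_y,b_z>0$ are fixed and (1) holds. Let*
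$$\eta=\frac{A_z^2/\lambda_z}{A_y^2/\lambda_y}\in(0,1).$$
*There is a constant $K$ such that the following hold for all sufficiently large $n$.*

*(a) If $\eta<1/4$, then $E(R)=E_W(R)$ for all $0<R<C_s$.*

*(b) If $\eta>1/4$, then $E(R)>E_W(R)$ for all sufficiently small $R>0$. This remains true if the maximum defining $E_W$ is extended from on-off inputs to all laws $P$ on $[0,1]$, with*
$$F(\rho,P)=\mathbb E\,y(X)-\big(\mathbb E\,y(X)^s\big)^\theta-\rho\big[\mathbb E\,\phi(z(X))-\phi(z(\mathbb EX))\big],\qquad X\sim P.$$

*(c) For every $\eta$, $E(R)=E_W(R)$ when $K/n^2\le R<C_s$. Here $C_s$ is of order $1/n$.*

The extension in (b) covers the intermediate intensity levels produced by an auxiliary channel as in [7].

**A thinned eavesdropper:** The case $z=py$ is singled out in [6] as the worst case. For it, (2) reduces to
$$p\le\Big(1+\sqrt{1+A_y/\lambda_y}\Big)^{-2}.$$
Thus both behaviors occur for every main channel with positive dark current. The exponent $E_W$ is optimal for small $p$, and it can be improved at small rates for $p$ near $1$.

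Both directions of the proof use the *tilted channel* $v$, which depends on $(\rho,\alpha)$ and has endpoint values
$$v_x=y_x^{\,s}q^{1-s},\qquad x\in\{0,1\}.$$

**Lemma 1.** *For $0<\alpha<1$ we have $v(\alpha)=q$,*
$$\partial_\rho E_0=I_v(\alpha),\qquad \partial_\alpha E_0=A_y-\theta(v_1-v_0),\tag{3}$$
$$\alpha\,d(v_1,y_1)+(1-\alpha)\,d(v_0,y_0)=E_0-\rho I_v(\alpha).\tag{4}$$

*Proof.* The first claim is the definition of $q$, and (3) follows by differentiation. Since $v_x^\theta=y_xq^\rho$, we have $d(v_x,y_x)+\rho\,d(v_x,q)=y_x+\rho q-\theta v_x$. Averaging over $x$ gives (4). ∎

At $\rho=0$ we have $F=0$ and $\partial_\rho F=I_y-I_z$. Hence $\max F>0$, and every maximizer of $F$ has $\rho>0$ and $0<\alpha<1$.

We also use two elementary facts.

**(F1)** Let $u_0>0$, and hold a Bernoulli$(a)$ input for a time $\Delta$. Its mutual information with the output of $u$ is $\Delta I_u(a)+O(\Delta^2)$, uniformly in $a$. This follows by expanding the probabilities of the counts.

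**(F2)** Let $U$ take $M$ values. If two laws of $(U,Z)$ are at total variation distance $\delta$, their values of $H(U|Z)$ differ by at most $\delta\ln M$ plus the binary entropy of $\delta$. To see this, condition on whether a maximal coupling succeeds.

## III. Achievability

For a channel $u$ and $\beta\in\{0,1\}$, put
$$h_u(\beta)=u(\beta)^\theta u(\alpha)^{-\rho}-\theta u(\beta)+\rho u(\alpha)\ \ge0 .$$

**Theorem 4.** *We have $E(R)\ge E_W(R)$ for $0<R<C_s$. Suppose moreover that $(\rho,\alpha)$ maximizes $F$ and that*
$$h_z(\beta)>h_v(\beta)\quad\text{for some }\beta\in\{0,1\}.\tag{5}$$
*Then $E(R)>\max F\ge E_W(R)$ for all sufficiently small $R>0$.*

We need a standard random coding statement, versions of which appear in [7], [8].

**Lemma 2.** *Consider a memoryless wiretap channel with a finite input alphabet, countable output alphabets and main channel $W$. Let the input letter $B$ have law $P$, let $\mathbb Ef(B)=0$, and put*
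$$\mathcal E=-\ln\sum_k\Big(\sum_bP(b)e^{f(b)}W(k|b)^s\Big)^\theta .$$
*For all $r,\gamma>0$ there are codes of length $m$ with $\lceil e^{mr}\rceil$ messages, leakage $o(m)$, and*
$$-\ln P_e\ge m\big[\mathcal E-\rho(r+I(B;Z)+\gamma)\big]-o(m).$$

*Proof.* Let $\tilde P$ be $P^m$ conditioned on $\sum_if(b_i)\ge-m^{2/3}$, an event whose probability tends to one. For large $m$,
$$\tilde P(b^m)\le2e^{m^{2/3}}\prod_iP(b_i)e^{f(b_i)}.$$
Give each message $\lceil e^{m(I(B;Z)+\gamma)}\rceil$ independent words of law $\tilde P$, and send one of them uniformly at random. With $M'$ words in all, Gallager's bound [17, Thm. 5.6.1] on the mean error probability is
$$M'^\rho\sum_{k^m}\Big(\sum_{b^m}\tilde P(b^m)W^m(k^m|b^m)^s\Big)^\theta .$$
This has the stated exponent.

For words of law $P^m$, the resolvability theorem [18] says that the expected total variation distance between the eavesdropper's output for a subcode and $P_Z^m$ tends to zero. The same holds for $\tilde P$, since each word can be coupled to a word of law $P^m$ with failure probability $o(1)$. By Markov's inequality, some code has both its error probability and its average distance at most three times their means. Its leakage is $o(m)$ by (F2). ∎

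*Proof of Theorem 4.* Fix $\rho\in(0,1]$, $\alpha\in(0,1)$, $\beta\in\{0,1\}$, $L>0$ and $\epsilon\in[0,1)$.

**Encoding:** A letter occupies a block of length $L$, divided into $N$ slots of length $\Delta=L/N$. Draw $S=\beta$ with probability $\epsilon$, and $S=\alpha$ otherwise. Given $S$, switch each slot on independently with probability $S$. The letter $B$ consists of $S$ and this pattern, and the outputs are the counts in the slots. We apply Lemma 2 with
$$f(S)=sL\,(S-\mathbb ES)\,\partial_\alpha E_0$$
and compute the limit of the exponent as $N\to\infty$.

Write $\pi(k;a)=e^{-a}a^k/k!$. For a channel $u$, let
$$\Lambda_u(k)=\pi(k;Lu(\beta))/\pi(k;Lu(\alpha)),$$
regarded as a random variable under $\pi(\cdot\,;Lu(\alpha))$. Then $\mathbb E\Lambda_u=1$. With $\nu_u=Lu(\beta)^\theta u(\alpha)^{-\rho}$, direct substitution gives
$$\pi(k;Lu(\alpha))\,\Lambda_u(k)^\theta=e^{Lh_u(\beta)}\,\pi(k;\nu_u).\tag{6}$$
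In particular, $\mathbb E\Lambda_u^\theta=e^{Lh_u(\beta)}$.

**Analysis of $\mathcal E$:** Let $g_a(k)=a\,\pi(k;y_1\Delta)^s+(1-a)\,\pi(k;y_0\Delta)^s$. Then
$$g_\alpha(0)^\theta=1-y(\alpha)\Delta+O(\Delta^2),\qquad g_\alpha(1)^\theta=q\Delta+O(\Delta^2),\qquad \sum_{k\ge2}g_\alpha(k)^\theta=O(\Delta^2),$$
where the last estimate uses Jensen's inequality. Thus $\Sigma=\sum_kg_\alpha(k)^\theta=1-E_0\Delta+O(\Delta^2)$. Let $K_1,\dots,K_N$ be independent with law $g_\alpha^\theta/\Sigma$, and put $r=g_\beta/g_\alpha$. By the definition of $\mathcal E$,
$$e^{-\mathcal E}=\Sigma^Ne^{\theta f(\alpha)}\;\mathbb E\Big[\Big(1-\epsilon+\epsilon\,e^{f(\beta)-f(\alpha)}\prod_jr(K_j)\Big)^\theta\Big].$$

The number of indices with $K_j=1$ converges in law to a Poisson variable of mean $Lq$. With probability tending to one, no $K_j$ exceeds $1$. Moreover,
$$r(0)=1-sA_y(\beta-\alpha)\Delta+O(\Delta^2),\qquad r(1)\to v(\beta)/q .$$
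By (3), $e^{f(\beta)-f(\alpha)}\prod_jr(K_j)$ therefore converges in law to $\Lambda_v$. Since $r\le\max\{1/\alpha,1/(1-\alpha)\}$, we have $\mathbb E\,r(K_1)^3=1+O(\Delta)$. The third moment of the product is thus bounded, and the expectation converges. We obtain
$$\mathcal E\to LE_0+L\epsilon(\beta-\alpha)\,\partial_\alpha E_0-G_v,\qquad G_v=\ln\mathbb E\big[(1-\epsilon+\epsilon\Lambda_v)^\theta\big].\tag{7}$$

**Analysis of $I(B;Z)$:** By (F1),
$$I(B;Z|S)\to L[(1-\epsilon)I_z(\alpha)+\epsilon I_z(\beta)].$$
Given $S$, the law of $Z$ is within $O(N\Delta^2)$ in total variation of the law produced by the constant intensity $z(S)$. For that law the total count is sufficient. Hence (F2) gives
$$I(S;Z)\to\epsilon L\,d(z(\beta),z(\alpha))-G_z,\qquad G_z=\mathbb E\,d(1-\epsilon+\epsilon\Lambda_z,\,1).$$
Here $G_z$ is the divergence of the law of the total count from $\pi(\cdot\,;Lz(\alpha))$. Since $I_z(\beta)+d(z(\beta),z(\alpha))=I_z(\alpha)+(\beta-\alpha)I_z'(\alpha)$, it follows that
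$$I(B;Z)\to LI_z(\alpha)+L\epsilon(\beta-\alpha)I_z'(\alpha)-G_z.\tag{8}$$

Lemma 2, (7) and (8) now give
$$E(R)\ge F(\rho,\alpha)-\rho R+\epsilon(\beta-\alpha)\,\partial_\alpha F+\frac{\rho G_z-G_v}{L}.\tag{9}$$
(If $T$ is not a multiple of $L$, pad with zeros.) The choice $\epsilon=0$ proves $E(R)\ge E_W(R)$.

**Choice of $L$ and $\epsilon$:** Now let $(\rho,\alpha)$ maximize $F$, so that $\partial_\alpha F=0$, and assume (5). It suffices to arrange $\rho G_z>G_v$.

For $t\ge-1$ we have $|(1+t)^\rho-1|\le|t|^\rho$. Integration gives $(1+t)^\theta\le1+\theta t+|t|^\theta$. Therefore
$$G_v\le\epsilon^\theta\,\mathbb E|\Lambda_v-1|^\theta\le2\epsilon^\theta e^{Lh_v(\beta)}.\tag{10}$$

Take $k=\lfloor\nu_z\rfloor$ and $\epsilon=2/\Lambda_z(k)$. By Stirling's formula, $\pi(k;\nu_z)\ge c_0/\sqrt L$ for large $L$, with $c_0>0$. So (6) yields
$$\pi(k;Lz(\alpha))\ge(\epsilon/2)^\theta e^{Lh_z(\beta)}c_0/\sqrt L .$$
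The left side is at most one and $h_z(\beta)>0$, so $\epsilon\to0$ as $L\to\infty$. At the count $k$ we have $1-\epsilon+\epsilon\Lambda_z\ge2$. Keeping only this term of $G_z$ gives
$$G_z\ge d(2,1)\,(\epsilon/2)^\theta e^{Lh_z(\beta)}c_0/\sqrt L.\tag{11}$$
By (5), (10) and (11), $\rho G_z>G_v$ for large $L$. This choice does not depend on $R$, so (9) proves the theorem. ∎

## IV. The Converse

In this section $\lambda_y>0$, and $E>0$ is achievable at rate $R>0$. Condition (2) is not used until the last two lemmas. We first put the codes in a convenient form.

**Lemma 3.** *There are $\alpha\in[0,1]$ and, along a sequence $T\to\infty$, pairs $(U,X)$ with the following properties. The message $U\in\{1,\dots,M\}$ need not be uniform.*

*(a) $X$ takes values in $\{0,1\}$ and is constant on each of finitely many equal slots.*

*(b) $\int_0^TX_t\,dt=\alpha T+o(T)$, uniformly over realizations.*

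*(c) $RT-o(T)\le\ln M=O(T)$ and $H(U|Z)\ge\ln M-o(T)$.*

*(d) Some decoder has $P_e\le e^{-ET+o(T)}$.*

*Proof.* Fano's inequality and the finiteness of the capacity give $\ln M=O(T)$.

Fix a code and divide $[0,T]$ into slots of length $\Delta$. Let $\bar X$ be the slotwise average of $X$. Switch each slot on with probability $\bar X$, independently given $X$. This changes the laws of $(U,Y)$ and $(U,Z)$ in total variation by at most
$$A_y\,\mathbb E\int_0^T|X_t-\bar X_t|\,dt+O(T\Delta).$$
For fixed $T$ this tends to zero with $\Delta$, by dominated convergence. By (F2), a small enough $\Delta$ gives (a), (c) and (d).

Next divide $[0,1]$ into $\lceil T\rceil$ equal intervals, and let $J$ index the one containing $\frac1T\int X$. The numbers $\delta_j=\ln M-H(U|Z,J=j)$ are nonnegative, and $\mathbb E\delta_J=o(T)$. By Markov's inequality, some $j$ has $\delta_j\le2\,\mathbb E\delta_J$ and $\Pr(J=j)\ge1/(2\lceil T\rceil)$. Conditioning on $J=j$ preserves (a), (c) and (d). Passing to a subsequence gives (b). ∎

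The counts in the slots are now sufficient statistics. We identify every output with its vector of counts, so all random variables below are discrete.

For a channel $u$ with $u_0>0$, write $u\succeq z$ if $\phi\circ u-\phi\circ z$ is convex, that is, if
$$(u_1-u_0)^2/u(x)\ge A_z^2/z(x)\quad\text{on }[0,1].\tag{12}$$
The reciprocals of the two sides are affine, so it is enough to check $x=0$ and $x=1$. This is the less noisy ordering of [12], [13]. The next lemma is the corresponding known extension of the key inequality of [6]. We include a short proof.

**Lemma 4.** *Let $u\succeq z$, and let $V$ be the output of $u$. For any pair $(U,X)$ satisfying Lemma 3(a), with $a=\frac1T\mathbb E\int X$,*
$$H(U|Z)-H(U|V)\le I(X;V)-I(X;Z)\le T\,[I_u(a)-I_z(a)].$$

*Proof.* Refine the slots into $N$ slots of length $\Delta$, and take $V$ and $Z$ independent given $X$. Put $S_i=(V_1^{i-1},Z_{i+1}^N)$. Telescoping and (F1) give
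$$\begin{aligned}I(X;V)-I(X;Z)&=\sum_i\big[I(X_i;V_i|S_i)-I(X_i;Z_i|S_i)\big]\\&=\Delta\sum_i\mathbb E\big[(I_u-I_z)(\mathbb E[X_i|S_i])\big]+O(T\Delta).\end{aligned}$$
The function $I_u-I_z$ is concave and vanishes at $0$ and $1$. Let $\Delta\to0$. By Jensen's inequality, the left side lies between $0$ and $T[I_u(a)-I_z(a)]$. Applied conditionally on $U$, the lower bound gives $I(X;V|U)\ge I(X;Z|U)$. This is the first inequality of the lemma. ∎

By (1) we have $y\succeq z$, and by Fano's inequality $H(U|Y)=o(T)$. Hence
$$R+I_z(\alpha)\le I_y(\alpha),\tag{13}$$
and in particular $0<\alpha<1$.

For random variables indexed by $T$, write $A\lesssim B$ if $(A-B)^+/T\to0$ in probability. Write $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. We use two more facts, which also hold for conditional laws.

**(F3)** If $\zeta$ has mass function $P$, and $P'$ is any mass function, then $\ln[P(\zeta)/P'(\zeta)]\gtrsim0$. This is Markov's inequality.

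**(F4)** Let the intensities $a(t)$ and $b(t)$ be constant on slots, with values in a fixed finite set of positive numbers. Under $a$, the log-likelihood ratio of $a$ to $b$ is $\approx\int d(a(t),b(t))\,dt$, since it has this mean and variance $O(T)$.

Let $W(\cdot|x)$ be the law of $Y$ given $X=x$. Let $W_{x,x'}$ be the law of the counts under the intensity $\sqrt{y(x_t)y(x_t')}$. We have
$$d(\sqrt{y_0y_1},y_0)+d(\sqrt{y_0y_1},y_1)=c,$$
and Lemma 3(b) gives $\int x(1-x')=\int x'(1-x)+o(T)$ for any two codewords. So if $Y$ has conditional law $W_{X,X'}$, then (F4) gives
$$\ln\frac{W_{X,X'}(Y)}{W(Y|X)}\approx c\int_0^TX_t(1-X_t')\,dt.\tag{14}$$

**Lemma 5.** *Let $Q$ be a law of $(U,X,U',X',Y)$ under which $(U,X)$ and $(U',X')$ each have the law given by Lemma 3. Put*
$$\iota=\ln\frac{Q(Y|U,X)}{W(Y|X)},\qquad \iota'=\ln\frac{Q(Y|U',X')}{W(Y|X')}.$$
*If $Q(U\ne U',\ \iota\le bT,\ \iota'\le bT)$ does not tend to zero, then $E\le b$.*

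*Proof.* Let $D$ be the decoder. Then $P_e\ge\mathbb E_Q[e^{-\iota}\mathbf 1\{D(Y)\ne U\}]$, and the same holds with primes. When $U\ne U'$, the decision $D(Y)$ differs from at least one of them. Hence $2P_e$ is at least $e^{-bT}$ times the probability in the statement. ∎

**Lemma 6.** *Suppose that $H(U|V)\ge\gamma T$ with $\gamma>0$, and fix $\ell$. For large $T$, the probability that $\ell$ independent draws from the posterior of $U$ given $V$ are distinct is bounded away from zero.*

*Proof.* Let $\ln M\le CT$. With probability at least $\gamma/(2C)$, the posterior has entropy at least $\gamma T/2$. If such a posterior gives mass $1-m$ to a set of at most $\ell$ messages, then $\gamma T/2\le\ln(2\ell)+mCT$. Thus $m\ge\gamma/(4C)$ for large $T$, and each successive draw is new with at least this probability. ∎

The next lemma adapts the sphere-packing and straight-line bounds [14], [15]. The straight-line argument of [14] splits the time interval. We split the photons into two streams instead, as the converse of [6] does.

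**Lemma 7.** *Let $u=\tau v$, where $\rho\in[0,1]$, $\tau\in(0,1]$, and either $\tau=1$ or $\rho=1$. Let $V$ be the output of $u$. If $H(U|V)/T$ does not tend to zero, then*
$$E\le E_0(\rho,\alpha)-\rho I_u(\alpha).$$

*Proof.* Write the main output as $Y_1+Y_2$, where the streams are conditionally independent with intensities $\tau y(X_t)$ and $(1-\tau)y(X_t)$. Lemma 5 applies equally to the output $(Y_1,Y_2)$.

Define $Q$ as follows. Let $Y_1$ have the law of $V$. Given $Y_1$, draw $(U^i,X^i)$, $1\le i\le\ell$, independently from the posterior of $(U,X)$ given $V=Y_1$. Call the first two pairs $(U,X)$ and $(U',X')$. Then draw $Y_2$ with intensity $(1-\tau)\sqrt{y(X_t)y(X'_t)}$.

Apply (F4) and (4) to $Y_1$. For $Y_2$, use (F3) to replace $Q(Y_2|U,X,Y_1)$ by $Q(Y_2|X,X')$, and then argue as for (14). This gives
$$\iota\lesssim T\,[\tau E_0(\rho,\alpha)-\rho I_u(\alpha)]+(1-\tau)\,c\int X(1-X').$$
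The same bound holds for $\iota'$.

Put $m_t=\sum_iX_t^i$. By concavity,
$$\sum_{i\ne j}\int X^i(1-X^j)=\int m_t(\ell-m_t)\,dt\le\ell^2\alpha(1-\alpha)T+o(T).$$
So some ordered pair has $\int X^i(1-X^j)\le\frac{\ell}{\ell-1}\alpha(1-\alpha)T+o(T)$. By Lemma 6 and exchangeability, the pair $(1,2)$ has this property and also $U\ne U'$ with a probability that does not tend to zero. Apply Lemma 5 and let $\ell\to\infty$. We obtain
$$E\le\tau E_0(\rho,\alpha)-\rho I_u(\alpha)+(1-\tau)E_0(1,\alpha),$$
which is the claim in both cases. ∎

We turn to the argument for small rates. Let $g$ be the channel with $g_0=y_0$ and $g_1=\sqrt{y_0y_1}$, and let $G$ be its output. By (12), condition (2) says exactly that $g\succeq z$. We write
$$i(A;B)=\ln\frac{P(A,B)}{P(A)P(B)}$$
for information densities, and similarly in the conditional case. They obey the chain rule, and each is $\gtrsim0$ by (F3).

**Lemma 8.** *If (2) holds and $H(U|G)=o(T)$, then $i(X;G)-i(X;Z)\gtrsim RT$.*

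*Proof.* Let $u\in\{g,z\}$ have output $V$, and put $m_u(x)=\mathbb E[i(X;V)\,|\,X=x]$. Raising one count by one changes $i(x;V)$ by at most $\ln(u_1/u_0)$. The Poincaré inequality [19, Ch. 18] says that if $V$ has independent Poisson coordinates with means $a_j$, then
$$\operatorname{Var}\Psi(V)\le\sum_ja_j\,\mathbb E\big[(\Psi(V+\mathbf e_j)-\Psi(V))^2\big].$$
The conditional variance of $i(X;V)$ is therefore $O(T)$, uniformly in $x$. Hence $i(X;V)\approx m_u(X)$.

Fix $\gamma>0$, and let $\mathcal A$ be the event $m_g(X)-m_z(X)<(R-\gamma)T$. Suppose that $\Pr(\mathcal A)$ stays away from zero along a subsequence. Then
$$H(U|G,\mathcal A)=o(T),\qquad \ln M-H(U|Z,\mathcal A)\le\frac{\ln M-H(U|Z)+\ln2}{\Pr(\mathcal A)}=o(T).$$
Also,
$$\mathbb E[m_u(X)|\mathcal A]=I(X;V|\mathcal A)+D(P_{V|\mathcal A}\|P_V),$$
and the last term lies between $0$ and $-\ln\Pr(\mathcal A)$. The first inequality of Lemma 4, applied given $\mathcal A$, now gives
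$$\mathbb E[m_g(X)-m_z(X)\,|\,\mathcal A]\ge RT-o(T).$$
This contradicts the definition of $\mathcal A$. ∎

**Lemma 9.** *If (2) holds and $H(U|G)=o(T)$, then $E\le F(1,\alpha)-R$.*

*Proof.* Define $Q$ as follows. Draw $(U,X,Z)$ from its true law. Draw $(U',X')$ independently from the posterior given $Z$. Then draw $Y$ from $W_{X,X'}$. The law $Q$ is symmetric in the two pairs. By Lemmas 3(c) and 6, $Q(U\ne U')$ stays away from zero. By Lemma 5, it is therefore enough to prove that $\iota\lesssim T[F(1,\alpha)-R]$.

Put
$$\Omega=\int_0^T(X_t-\alpha)(X'_t-\alpha)\,dt,$$
so that $\int X(1-X')\approx\alpha(1-\alpha)T-\Omega$. Since $Q(Y|U,X)=Q(Y|X)$, (14) gives
$$\iota\approx TE_0(1,\alpha)-c\,\Omega-i(X';Y|X).\tag{15}$$

Keep each point of $Y$ independently with probability $\sqrt{y_0/y(X_t)}$, and call the result $G$. Given $(X,X')$, it is an output of the channel $g$ with input $X'$. Given $(X,Y)$, it is independent of $X'$. Hence
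$$i(X';X)+i(X';Y|X)=i(X';X,Y,G)\gtrsim i(X';G).\tag{16}$$

It remains to bound $i(X';X)$. Let $P_x$ be the law of $Z$ given the input $x$, and let $P_Z$ be its marginal law. Let $\Pi$ be its law under the constant intensity $z(\alpha)$. Put $\kappa=A_z^2/z(\alpha)$. Poisson probabilities satisfy
$$\sum_k\frac{\pi(k;a)\,\pi(k;a')}{\pi(k;b)}=e^{(a-b)(a'-b)/b}.$$
Multiplying over the slots shows that $e^{-\kappa\Omega}P_XP_{X'}/\Pi$ is a mass function for each value of $(X,X')$. On the other hand, Bayes' rule gives
$$Q(Z|X,X')=e^{-i(X';X)}\,\frac{P_X(Z)P_{X'}(Z)}{P_Z(Z)} .$$
Comparing these two mass functions by (F3), we obtain
$$i(X';X)+\ln\frac{P_Z(Z)}{\Pi(Z)}\lesssim\kappa\,\Omega.\tag{17}$$
Both terms on the left are $\gtrsim0$, so $\Omega\gtrsim0$. Furthermore, (F4) gives
$$\ln\frac{P_Z(Z)}{\Pi(Z)}=\ln\frac{P_{X'}(Z)}{\Pi(Z)}-i(X';Z)\approx TI_z(\alpha)-i(X';Z).\tag{18}$$

Combining (15)–(18),
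$$\iota\lesssim TF(1,\alpha)-(c-\kappa)\,\Omega-\big[i(X';G)-i(X';Z)\big].$$
By (2), $\kappa\le A_z^2/\lambda_z\le c$. By Lemma 8, the bracket is $\gtrsim RT$. This proves the required bound on $\iota$. ∎

*Proof of Theorem 1.* In view of Theorem 4, we need only show $E\le E_W(R)$. Consider the following path of channels $u=\tau v$. First raise $\rho$ from $0$ to $1$ with $\tau=1$. Then lower $\tau$ to $\sqrt{y_0/q}$ with $\rho=1$. The path runs from $y$ to $g$.

Put $\omega=y_1/y_0$. Along the path,
$$\frac{(u_1-u_0)^2}{u_0}=u_0(\omega^s-1)^2,\qquad \frac{(u_1-u_0)^2}{u_1}=u_0(\omega^{s/2}-\omega^{-s/2})^2 .$$
Since $u_0\ge y_0$ and $s\ge1/2$, both quantities are smallest at $g$. Hence $u\succeq z$ along the whole path. Put $r=R+I_z(\alpha)$.

*Case 1: $r>I_g(\alpha)$.* By (13) and continuity, for each small $\gamma>0$ some $u$ on the path has $I_u(\alpha)=r-\gamma$. Lemma 4 gives $H(U|V)\ge\gamma T-o(T)$ for its output. By Lemma 7,
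$$E\le E_0(\rho,\alpha)-\rho(r-\gamma)\le E_W(R)+\gamma .$$

*Case 2: $r\le I_g(\alpha)$.* If $H(U|G)=o(T)$, Lemma 9 gives $E\le F(1,\alpha)-R$. Otherwise, Lemma 7 gives $E\le E_0(1,\alpha)-I_g(\alpha)\le F(1,\alpha)-R$. In either event $E\le E_W(R)$. ∎

## V. The Examples and the Threshold

To apply Theorem 4 we must verify (5). In this section $(\rho,\alpha)$ denotes a maximizer of $F$, unless stated otherwise. If $\rho<1$, then $\partial_\rho F=0$, so (3) gives
$$I_v(\alpha)=I_z(\alpha).\tag{19}$$

### A. An explicit channel

*Proof of Theorem 2(a).* Here $E_0=\alpha-\alpha^\theta$ and $v(x)=\alpha^\rho x$. Since $I_z(1/2)<0.1471$, we have $\max F\ge F(1,1/2)>0.1029$.

Suppose that $\rho<1$, and put $t=\alpha^\rho\in(\alpha,1)$. By (19),
$$\max F=\alpha(1-t+t\ln t)\le\alpha(1-\alpha+\alpha\ln\alpha).$$
The right side has derivative $1-\alpha+2\alpha\ln\alpha$. This derivative is convex, positive at $0$, negative at $0.285$ and zero at $1$. So the right side is largest at some $a<0.285$, where it equals $a(1-a)/2<0.102$. This is a contradiction, and hence $\rho=1$.

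The function $F(1,\cdot)$ is concave on $[0.1,1]$, and its derivative at $0.6$ is less than $-0.03$. Thus $\alpha<0.6$, and
$$h_z(1)=\frac{(1-\alpha)^2}{\alpha+0.4}>(1-\alpha)^2=h_v(1).$$
This is (5). ∎

### B. Channels with equal information

When (19) holds, any sufficiently small difference between $v$ and $z$ can be exploited in the two situations below. For a channel $u$, call $\xi_u=(u_1-u_0)/u(\alpha)$ its *contrast*.

**Lemma 10.** *Consider a sequence of wiretap channels with $\lambda_y>0$, and maximizers with $\rho<1$ and $v\ne z$. Suppose that $(\theta,\xi_v,\xi_z,\alpha)\to(\theta_0,\xi_0,\xi_0,\alpha_0)$, where either*

*(i) $\theta_0=1$, $0<\alpha_0<1$ and $\xi_0\alpha_0<1$; or*

*(ii) $\theta_0<2$, $\xi_0=0$ and $\alpha_0=1/2$.*

*Then (5) holds for all but finitely many terms of the sequence.*

*Proof.* Define the smooth functions
$$J_\beta(\theta,\xi,\alpha)=(\beta-\alpha)^2\int_0^1(1-t)\big(1+\xi(\beta-\alpha)t\big)^{\theta-2}dt,$$
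$$\Gamma_\beta(\theta,\xi,\alpha)=\frac{J_\beta(\theta,\xi,\alpha)}{\alpha J_1(1,\xi,\alpha)+(1-\alpha)J_0(1,\xi,\alpha)} .$$
Taylor's formula gives
$$h_u(\beta)=\theta\rho\,u(\alpha)\,\xi_u^2J_\beta(\theta,\xi_u,\alpha),\qquad d(u(\beta),u(\alpha))=u(\alpha)\,\xi_u^2J_\beta(1,\xi_u,\alpha).$$
Consequently,
$$h_u(\beta)=\theta\rho\,I_u(\alpha)\,\Gamma_\beta(\theta,\xi_u,\alpha).\tag{20}$$

For $\theta<2$ we have $\partial_\xi J_0>0>\partial_\xi J_1$. We claim that $\partial_\xi\Gamma_0>0>\partial_\xi\Gamma_1$ at the limit point. In case (i), $\Gamma_0$ and $\Gamma_1$ depend on $\xi$ only through $J_1/J_0$, which has a negative derivative, and the claim follows. In case (ii), the denominator of $\Gamma_\beta$ has zero derivative by symmetry, and the claim follows again. By continuity, the same signs hold in a box around the limit point.

Next, $\xi_v\ne\xi_z$. Otherwise $v$ and $z$ would be proportional, and (19) would make them equal. By (19) and (20), inequality (5) eventually holds with $\beta=0$ when $\xi_z>\xi_v$, and with $\beta=1$ when $\xi_z<\xi_v$. ∎

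*Proof of Theorem 2(b).* We first estimate $F$ on the whole square $[0,1]^2$. Let $\psi(s)=\ln(\alpha y_1^s+(1-\alpha)y_0^s)$. Since $y_1>y_0>0$, the function $\psi''$ lies between two positive constant multiples of $\alpha(1-\alpha)$ on $[0,1]$. From $\ln q=\theta\psi(1/\theta)$ we get
$$\partial_\rho\ln q=-\int_0^st\,\psi''(t)\,dt,\qquad \partial_\rho^2\ln q=s^3\psi''(s).$$
So $I_y(\alpha)=-\partial_\rho q|_{\rho=0}$ and $\partial_\rho^2q$ are also of exact order $\alpha(1-\alpha)$. Since $I_z=pI_y$, Taylor's formula gives constants $0<c_1<c_2$, independent of $p$, such that
$$\alpha(1-\alpha)\rho\,[c_1(1-p)-c_2\rho]\le F(\rho,\alpha)\le\alpha(1-\alpha)\rho\,[c_2(1-p)-c_1\rho].$$
The lower bound shows that $\max F$ is at least of order $(1-p)^2$. The upper bound then shows that a maximizer has $\rho=O(1-p)$, and that its $\alpha(1-\alpha)$ is bounded away from zero.

Any sequence $p\to1$ therefore has a subsequence on which $\theta\to1$ and $\alpha\to\alpha_0\in(0,1)$. Both contrasts tend to $A_y/y(\alpha_0)<1/\alpha_0$. Also $v\ne z$, because $v_1/v_0=(y_1/y_0)^s<z_1/z_0$. By Lemma 10(i), there is no sequence $p\to1$ along which (5) fails. Theorem 4 completes the proof. ∎

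### C. Strong dark currents

*Proof of Theorem 3.* As $n\to\infty$ we have $nc\to A_y^2/(4b_y)$. After multiplication by $n$, both inequalities in (2) tend to $\eta A_y^2/b_y\le A_y^2/(4b_y)$. Part (a) thus follows from Theorem 1.

For (b), a Taylor expansion gives, uniformly in $\rho\in[0,1]$ and $P$,
$$nF(\rho,P)=\frac{A_y^2}{2b_y}\operatorname{Var}_P(X)\Big(\frac{\rho}{1+\rho}-\eta\rho\Big)+O(1/n).\tag{21}$$
The last factor has the unique maximizer $\rho_0=\eta^{-1/2}-1$, which lies in $(0,1)$ because $1/4<\eta<1$. The maximizers of $F$ therefore satisfy $(\rho,\alpha)\to(\rho_0,1/2)$.

Since $y_0<v_0<v_1<y_1$, both contrasts tend to zero. Moreover, $v_0$ lies in the open interval $(nb_y,\,nb_y+A_y)$. For large $n$ the number $z_0=nb_z$ does not, whether or not $b_z=b_y$. Hence $v\ne z$. Lemma 10(ii) and Theorem 4 give $E(R)>\max F$ for small $R$.

To finish (b), we show that no pair $(\rho,P)$ has $F(\rho,P)>\max F$ when $n$ is large. By (21), such a pair would have $\rho=\rho_0+o(1)$, uniformly. Let $\alpha$ be the mean of $P$, and let $q$ be the on-off value for $(\rho,\alpha)$. The tangent to $t^\theta$ at $t=q^s$ gives
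$$F(\rho,P)\le y(\alpha)+\rho q+\rho\,\phi(z(\alpha))+\mathbb E\,\chi(X),\qquad \chi(x)=-\theta q^{1-s}y(x)^s-\rho\,\phi(z(x)),$$
with equality for the on-off law. Uniformly in $x$ and $\alpha$,
$$n\chi''(x)=n\rho\Big[sA_y^2q^{1-s}y(x)^{s-2}-\frac{A_z^2}{z(x)}\Big]\to\rho_0\frac{A_y^2}{b_y}(\sqrt\eta-\eta)>0 .$$
So $\chi$ is convex for large $n$, and the on-off law maximizes $\mathbb E\chi(X)$ among laws of mean $\alpha$. Thus $F(\rho,P)\le F(\rho,\alpha)\le\max F$, a contradiction.

For (c), return to the setting of Section IV, with $\alpha$ given by Lemma 3. Continue the path in the proof of Theorem 1 by letting $\tau\to0$. For $0<\gamma<R/2$, choose $u$ on this path with $I_u(\alpha)=I_z(\alpha)+R-\gamma$.

Each side of (12) varies over $[0,1]$ by a factor $1+O(1/n)$. So if $u\succeq z$ fails, then $(\phi\circ u)''\le(1+O(1/n))(\phi\circ z)''$ everywhere. This gives $I_u(\alpha)\le(1+O(1/n))I_z(\alpha)$. Since $I_z=O(1/n)$, it forces $R=O(1/n^2)$, with a constant independent of $\alpha$ and $u$.

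For $R\ge K/n^2$ with $K$ large, we therefore have $u\succeq z$. Lemmas 4 and 7 then give $E\le E_W(R)+\gamma$, as in Case 1. Finally, a Taylor expansion gives $nC_s\to(1-\eta)A_y^2/(8b_y)$. ∎

## VI. Conclusion and Discussion

With dark current, the optimality of the exponent $E_W$ depends on the eavesdropper. Under (2), no code improves it at any positive rate. On the channels of Theorems 2 and 3(b), a code with memory improves it at small rates. For strong dark currents, the two regimes are separated by $\eta=1/4$.

The gain supplied by (9) is strictly positive but small, and we have not optimized it. We do not know the value of $E(R)$ at the rates where it exceeds $E_W(R)$.

For moderate dark currents, a gap remains between the sufficient conditions (2) and (5). When the maximizer of $F$ has $\rho=1$, condition (5) reads $\kappa>c$, which is the opposite of the inequality used at the end of Lemma 9. This suggests that $\kappa\le c$ is the right condition in that regime. Our proof needs more because it thins the output to the weaker channel $g$ in (16).
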